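\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\eps{\epsilon}
\def\Gb{\bar G}
\def\Ri{R_{\rm ind}}
\def\Ro{R_{\rm obs}}
\def\rev{{\rm rev}}

\begin{document}

\title{Charging for priority in a queue\\ when waiting costs are private}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the worst-equilibrium revenue from selling preemptive priority in an unobservable two-class $M/M/1$ queue in steady state, when waiting costs are private. Offers may be menus and may be correlated across customers, but their terms may not depend on other customers' choices or on realized delays. For a fixed cost distribution with a finite mean, the optimal revenue divided by that of Haviv and Winter for unit costs tends in heavy traffic to the harmonic mean of the costs. Independent random prices attain this limit. When the distribution may vary with the load $\rho$, correlation can beat independent prices by an unbounded factor. The largest factor is $(1+o(1))\log L/\log\log L$ as $\rho\to1$, where $L=-\log(1-\rho)$.
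\end{abstract}

\section{Introduction}

A fast-track pass at an airport is worth more when many travelers hold one, since a traveler without it is overtaken more often. Its seller therefore faces two difficulties. A high price may be sustained when everybody buys, and yet be refused by all in another equilibrium. Also, the seller cannot tell which travelers are in a hurry.

Haviv and Winter~\cite{HW} resolve the first difficulty for an $M/M/1$ queue with two classes, service rate $\mu$ and load $\rho$. When all customers lose one unit of money per unit of time, each is quoted an independent random price. Those with low quotes buy, which makes higher quotes acceptable, and so on. The revenue per customer is
$$R_0=\frac{L}{\mu(1-\rho)},\qquad\mbox{where } L=\log\frac1{1-\rho}.$$
For heterogeneous customers they let the price increase with the customer's cost parameter $C$. This requires the seller to observe $C$: everybody ends up in the same class, so a customer who is asked would report the lowest cost.

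This paper asks how much of their result can be kept when $C$ is private, and how much can be gained by going beyond independent prices. We let the seller offer menus of lotteries and correlate the offers through a hidden random draw. The terms of an offer may not depend on other customers' choices or on realized delays. Denote by $R^*$ the optimal worst-equilibrium revenue, and by $\Ri$ the optimum over independent random prices. We assume that $C>0$ and that $c\,\P(C>c)$ is bounded, as is the case when $C$ has a finite mean. There are two main results.

The first concerns a fixed distribution of $C$. As $\rho\to1$, both $R^*/R_0$ and $\Ri/R_0$ tend to the \emph{harmonic mean}
$$H=\frac1{\E(1/C)}.$$
With observed costs the corresponding limit is the \emph{top} of the support of $C$. Thus, to first order, neither screening nor correlation recovers any of this loss. If $\rho\ge0.8$ and all costs are within a factor of two of each other, then $R^*=HR_0$ exactly.

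The second concerns all distributions at once. We show that
$$\sup\frac{R^*}{\Ri}=(1+o(1))\frac{\log L}{\log\log L}\qquad\mbox{as }\rho\to1,$$
where the supremum is over the distribution of $C$. So independent prices, which cannot be improved upon for identical customers, do not secure any fixed fraction of the optimum with private costs. The loss, however, grows extremely slowly.

Discriminating among agents in order to remove bad equilibria goes back to Segal~\cite{Seg} and Winter~\cite{Win}. Priority pricing with private costs is studied in~\cite{MW} from the point of view of efficiency, and in~\cite{GW} from that of consumer surplus. The work closest to ours, besides~\cite{HW}, is by Halac, Lipnowski and Rappoport~\cite{HLR2}. They sell a network good to privately informed buyers by means of a distribution of personalized prices, and judge it by its worst equilibrium. Under concavity and regularity assumptions, they find that a posted price with dispersed discounts is optimal. Their problem corresponds to $\Ri$. Our main results need no such shape assumptions, and our upper bounds cover a wider class of mechanisms.

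The idea that uncertainty about the offers made to others helps a principal appears in~\cite{HLR1}. The link between such uncertainty and the maximizer of a potential is due to the literature on global games and information design; see~\cite{FMP,MOT}. We use these ideas as tools. Our contagion argument follows the sliding-window construction and the shift argument used in coding theory~\cite{YJNP}.

Section~2 states the model. Section~3 prepares the ground by expressing the two revenues as linear programs. Section~4 proves the harmonic-mean law, and Section~5 determines the largest gain over independent prices.

\section{The model}

Customers arrive as a Poisson process with rate $\lambda$ to a single exponential server with rate $\mu$, and $\rho=\lambda/\mu\in(0,1)$. They do not see the queue and do not balk. Premium customers preempt ordinary ones, and each class is served in order of arrival. If a fraction $q$ is premium, the steady-state mean sojourn times of the two classes are $W_1(q)=1/(\mu(1-q\rho))$ and $W_2(q)=W_1(q)/(1-\rho)$; see~\cite{HH,HW}. Priority therefore saves
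$$f(q)=\frac{\rho}{\mu(1-\rho)(1-q\rho)}$$
units of time. From now on we take $f(0)$ as the unit of time and write $\eps=1-\rho=e^{-L}$. Then
$$f(q)=\frac1{1-\rho q},\qquad R_0=\int_0^1f(q)\,dq=\frac L\rho .$$

Each customer privately knows his/her cost $C>0$ per unit of time. Costs are independent with CDF $G$, and $\Gb=1-G$. Throughout we assume that
$$r_0=\sup_{c>0}c\,\Gb(c)<\infty .$$
We set $H=0$ if $\E(1/C)=\infty$.

A \emph{mechanism} is a publicly known procedure of the following form. The seller draws, once, a hidden state $\omega$ from a finite set $\Omega$, each state having positive probability. Given $\omega$, customers receive independent and identically distributed private messages. A customer's cost is independent of $\omega$ and of his/her message $S$. The message determines, measurably, a compact menu of contracts $(\pi,p)\in[0,1]^\Omega\times[0,\infty)$, which includes the outside option $(0,0)$. A customer who selects $(\pi,p)$ pays $p$ and becomes premium with probability $\pi_\omega$.

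A strategy selects a contract, possibly at random, as a function of $(S,C)$. When used by all, it induces a premium fraction $q_\omega$ in each state. It is an \emph{equilibrium} if the selected contract almost surely maximizes
$$C\,\E[\pi_\omega f(q_\omega)\mid S]-p .$$
The \emph{guarantee} of a mechanism is the infimum, over its equilibria, of the mean payment per customer. Equilibria exist, as shown in Section~3. Let $R^*$ be the supremum of the guarantees. An upper bound on $R^*$ applies in particular to mechanisms with a unique equilibrium.

A mechanism has \emph{independent prices} if there is a single state and the menu is $\{(0,0),(1,P)\}$ for a random price $P$. Let $\Ri$ be the supremum of the guarantees of these mechanisms. For comparison, the revenue found in~\cite{HW} for observed costs is
\begin{equation}\label{obs}
\Ro=\int_0^1G^{-1}(q)f(q)\,dq .
\end{equation}

\section{Profit maximization: Two linear programs}

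For a random price $P\ge0$, independent of $C$, write
$$Z=P/C,\qquad D(y)=\P(Z<y).$$
Thus $Z$ is the saving in time at which a customer is indifferent about buying. We begin with a way of inducing purchases by correlated offers.

\begin{lemma}\label{contagion}
Let $x>0$, and suppose that
\begin{equation}\label{core}
\E[Z;\,y\le Z<x]\le\int_{D(y)}^{D(x)}f(q)\,dq,\qquad 0<y\le x .
\end{equation}
Then $R^*\ge\E[P;\,Z<x]$. Correlated take-it-or-leave-it prices suffice to approach this value.
\end{lemma}

\begin{proof}
Fix $\theta\in(0,1)$, an integer $w\ge1$ with $\theta(1+1/(w\eps))<1$, and $n\ge w$. Let $\omega$ be uniform on $\{1,\dots,n\}$. Each customer is told a number $s$, uniform on $\{\omega,\dots,\omega+w-1\}$. Call $s$ interior if $w\le s\le n$. A customer with an interior number is quoted an independent copy of $\theta P$. All others are offered priority for free, and hence take it.

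Consider any equilibrium. Given an interior $s$, the expected saving is
$$v_s=\frac1w\sum_{\omega=s-w+1}^sf(q_\omega),$$
and those with $Z<v_s/\theta$ buy. For every integer $s$, let $y_s$ be the minimum of $x$ and of all $v_{s'}/\theta$ with $s'\le s$ interior. This sequence is nonincreasing, from $x$ to $y=y_n>0$. For all integers $s$ and $\omega$, put
$$\alpha_s=D(y_s),\qquad\beta_\omega=\frac1w\sum_{s=\omega}^{\omega+w-1}\alpha_s .$$
Then $q_\omega\ge\beta_\omega$ for $1\le\omega\le n$. If $\alpha_s<\alpha_{s-1}$, then $s$ is interior and $\theta y_s=v_s$. Hence
\begin{align*}
\theta\,\E[Z;\,y\le Z<x]&\ge\sum_s(\alpha_{s-1}-\alpha_s)\,\theta y_s\\
&\ge\sum_s\frac{\alpha_{s-1}-\alpha_s}{w}\sum_{\omega=s-w+1}^sf(\beta_\omega)
=\sum_\omega(\beta_{\omega-1}-\beta_\omega)f(\beta_\omega).
\end{align*}
The sequence $\beta_\omega$ descends from $D(x)$ to $D(y)$ in steps of at most $1/w$. Over such a step $f$ changes by a factor of at most $1+1/(w\eps)$. So the last sum is at least $(1+1/(w\eps))^{-1}\int_{D(y)}^{D(x)}f$. By~(\ref{core}) and the choice of $w$, this forces $D(y)=D(x)$.

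Therefore almost all customers with an interior number and $Z<x$ buy. The guarantee is at least $\theta\,\frac{n-w+1}{n}\,\E[P;Z<x]$. Let $n\to\infty$ and then $\theta\to1$.
\end{proof}

Define
$$k(c)=\frac{1-\rho\Gb(c)}c=\frac{\eps+\rho G(c)}c ,$$
and note that $\max\{\eps,G(c)\}\le ck(c)\le1$. For a measure $\gamma$ on $(0,\infty)$, let
$$\rev(\gamma)=\int\Gb(z)\,\gamma(dz),\qquad\psi_\gamma(t)=\int k(ze^t)\,\gamma(dz),\quad t\ge0 .$$
One should think of $z$ as the cost above which an offer is accepted, and of $\gamma$ as the distribution of these cutoffs, weighted by price. We denote the total mass of a measure by $|\cdot|$.

\begin{lemma}\label{LP}
For every $G$ and $\rho$,
\begin{align}
\Ri&=\sup\big\{\rev(\gamma):\ \psi_\gamma(t)\le1\ \mbox{ for all }t\ge0\big\},\label{LPi}\\
R^*&=\sup\Big\{\rev(\gamma):\ \int_0^T\psi_\gamma(t)\,dt\le T\ \mbox{ for all }T>0\Big\}.\label{LPc}
\end{align}
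The value $R^*$ is approached by correlated take-it-or-leave-it prices. Every $\gamma$ that is feasible in~(\ref{LPc}) satisfies $\psi_\gamma(0)\le1$.
\end{lemma}

\begin{proof}
Since $ck(c)$ is nondecreasing, $\psi_\gamma(t)\ge e^{-t}\psi_\gamma(0)$. Letting $T\to0$ gives the last claim. Below we use the function $B(x)=(x-1-\log x)/\rho$, whose derivative is the inverse of $f$.

\emph{Upper bound in~(\ref{LPi}).} Given $P$, let $x$ be the least fixed point of the nondecreasing map $y\mapsto f(D(y))$ on $[0,1/\eps]$. By Tarski's theorem it exists, and $f(D(y))\ge y$ for $y\le x$. It is an equilibrium to buy exactly when $Z<x$. Let $\sigma$ be $x$ times the law of $P/x$, and let $\gamma(dz)=z\,\sigma(dz)$. The revenue in this equilibrium is $\rev(\gamma)$. For $y=xe^{-t}$ we have $\psi_\gamma(t)\le y(1-\rho D(y))\le1$.

\emph{Upper bound in~(\ref{LPc}).} Given a mechanism and $X\in(0,\infty)^\Omega$, let
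$$A(X)=\E\max_{(\pi,p)}\big\{\E[\pi_\omega X_\omega\mid S]-p/C\big\},\qquad\Psi(X)=A(X)-\E B(X_\omega),$$
where the maximum is over the customer's menu. The function $A$ is continuous and $0\le A(X)\le\E X_\omega$. Since $x-B(x)\to-\infty$ as $x\to0$ and as $x\to\infty$, the function $\Psi$ has a maximizer $X$.

Let each customer select a cheapest contract among those attaining the maximum in $A(X)$. This can be done measurably, by the measurable maximum theorem. Let $q_\omega$ be the resulting premium fractions. For every $X'$,
$$A(X')\ge A(X)+\E[q_\omega(X'_\omega-X_\omega)].$$
Hence $X$ also maximizes $\E[q_\omega X'_\omega-B(X'_\omega)]$ over $X'$. It follows that $X_\omega=f(q_\omega)$, so the selection is an equilibrium.

To find its revenue we use the envelope argument of~\cite{Mye}. The function
$$U(c)=\E\max_{(\pi,p)}\big\{c\,\E[\pi_\omega X_\omega\mid S]-p\big\}$$
is convex, vanishes at $0$, and has slopes in $[0,\E X_\omega]$. So $U(c)=\int(c-z)^+\sigma(dz)$ for a measure $\sigma$ on $[0,\infty)$ with $|\sigma|\le\E X_\omega$. A cheapest best contract has the smallest slope among the best contracts. Thus customers with cost $c$ pay on average $cU'(c-)-U(c)=\int_{z<c}z\,\sigma(dz)$. The revenue is therefore $\rev(\gamma)$, where $\gamma(dz)=z\,\sigma(dz)$.

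Finally, $A(uX)=\E[U(uC)/C]=\int\E(u-z/C)^+\sigma(dz)$. For $\tau=e^{-T}$, the inequality $\Psi(X)\ge\Psi(\tau X)$ thus reads
$$\rho\int_\tau^1\!\!\int\Gb(z/u)\,\sigma(dz)\,du\ \ge\ (1-\tau)\E X_\omega-T .$$
As $|\sigma|\le\E X_\omega$, we get $\int_\tau^1\int(1-\rho\Gb(z/u))\,\sigma(dz)\,du\le T$. Substituting $u=e^{-t}$ gives $\int_0^T\psi_\gamma\le T$.

\emph{Lower bounds.} Let $\gamma\ne0$ be feasible in either program. Put $\sigma(dz)=\gamma(dz)/z$ and $x=|\sigma|$, which is finite because $\eps|\sigma|\le\psi_\gamma(0)\le1$. Let $P/x$ have law $\sigma/x$. Then
$$\rev(\gamma)=\E[P;\,Z<x],\qquad\psi_\gamma(t)=y(1-\rho D(y))\quad\mbox{for }y=xe^{-t}.$$

In~(\ref{LPi}) the constraint says that $f(D(y))\ge y$ for $y\le x$. Quote independent prices $\theta P$, with $0<\theta<1$. If an equilibrium had $y=f(q)<\theta x$, then $y\ge f(D(y/\theta))\ge y/\theta$, which is impossible. So all customers with $Z<x$ buy, and the guarantee is at least $\theta\,\rev(\gamma)$.

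In~(\ref{LPc}) the constraint says that $\int_y^xD\ge\int_y^xB'$ for $0<y\le x$. By Lemma~\ref{contagion} it suffices to deduce~(\ref{core}). Let $y'=f(D(y))$. If $y'\ge x$, then~(\ref{core}) is immediate. Otherwise,
\begin{align*}
\int_{D(y)}^{D(x)}(x-f(q))\,dq&\le\int_{y'}^x(B'(s)-D(y))\,ds\le\int_{y'}^x(D(s)-D(y))\,ds\\
&\le\int_y^x(D(s)-D(y))\,ds=\E[x-Z;\,y\le Z<x].
\end{align*}
The first step holds because its right side is the area of $\{(q,s):q\ge D(y),\ q\le B'(s),\ s\le x\}$. The third holds because $D$ is nondecreasing. Subtracting $x(D(x)-D(y))$ from both ends gives~(\ref{core}).
\end{proof}

\noindent{\bf Remark.} Integrating the constraints of~(\ref{LPi}) against a measure $\nu$ on $[0,\infty)$ shows that
\begin{equation}\label{dual}
\int k(ze^t)\,\nu(dt)\ge\Gb(z)\ \mbox{ for all }z>0\quad\Longrightarrow\quad\Ri\le|\nu| .
\end{equation}
Also, an atom of mass $z$ at $z$ is feasible in~(\ref{LPi}), so $\Ri\ge r_0$.

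\section{Profit maximization: A fixed cost distribution}

The probability density $f/R_0$ concentrates at $q=1$ as $\rho\to1$. So by~(\ref{obs}), $\Ro/R_0$ tends to the top of the support of $C$. With private costs the limit is quite different.

\begin{theorem}\label{harmonic}
For every fixed $G$ with $C>0$ and $r_0<\infty$,
$$\lim_{\rho\to1}\frac{R^*}{R_0}=\lim_{\rho\to1}\frac{\Ri}{R_0}=H .$$
\end{theorem}

\begin{proof}
We use the identity $\int_0^\infty G(c)c^{-2}\,dc=\E(1/C)$.

For the upper bound, fix $z_0<z_1$ with $G(z_0)>0$, and let $I=\int_{z_0}^{z_1}G(c)c^{-2}\,dc$. If $z\ge z_0$, then $\Gb(z)\le r_0/z\le r_0k(z)/G(z_0)$. If $z\le\eps z_1$, then $z_1k(z)\ge1$. For all other $z$,
$$\int_0^Lk(ze^t)\,dt=\int_z^{z/\eps}\frac{k(c)}c\,dc\ge I .$$
Hence, for every $z>0$,
$$\Gb(z)\le\Big(\frac{r_0}{G(z_0)}+z_1\Big)k(z)+\frac1I\int_0^Lk(ze^t)\,dt .$$
Integrating against a $\gamma$ that is feasible in~(\ref{LPc}), we obtain
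$$R^*\le\frac{r_0}{G(z_0)}+z_1+\frac LI .$$
So $\limsup R^*/R_0\le1/I$. Now let $z_0$ decrease to the bottom of the support of $C$, and let $z_1\to\infty$. Then $1/I\to H$.

For the lower bound we may assume that $H>0$. Let $\gamma(dz)=\alpha\,dz/z$ on $[\eps L,1/L]$, where $\alpha=(1/L+1/H)^{-1}$. For every $t\ge0$,
$$\psi_\gamma(t)\le\alpha\int_{\eps L}^\infty\frac{\eps+\rho G(c)}{c^2}\,dc\le1 .$$
Hence $\Ri\ge\alpha\,\Gb(1/L)(L-2\log L)=(H-o(1))R_0$.
\end{proof}

\noindent{\bf Remark.} The prices behind the lower bound have a density proportional to $p^{-2}$, as in~\cite{HW}. The reason for the harmonic mean is as follows. Priority becomes very valuable only when nearly everybody buys, and then the price paid is nearly independent of $C$. The threat of a bad equilibrium limits the mean of $P/C$, and this mean equals $\E(P)/H$.

\medskip
When costs are not too dispersed, no limit is needed.

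\begin{theorem}\label{exact}
Suppose that $0<a\le C\le b$. If $b/a\le2$, then $R^*\le HR_0$. If $b/a\le L/\rho$, then $R^*\ge HR_0$. In particular, $R^*=HR_0$ whenever $b\le2a$ and $\rho\ge0.8$.
\end{theorem}

\begin{proof}
For every $z>0$,
\begin{align*}
\int_0^Lk(ze^t)\,dt&=\frac1z\int_\eps^1(1-\rho\Gb(z/u))\,du\\
&\ge\frac\rho z\Big(1-\int_0^1\Gb(z/u)\,du\Big)=\rho\,\E\frac1{\max\{z,C\}} .
\end{align*}
Suppose that $b\le2a$. For $z<b$,
$$\frac1H-\E\frac1{\max\{z,C\}}\le G(z)\Big(\frac1a-\frac1b\Big)\le\frac{G(z)}b\le\frac{G(z)}H .$$
Thus $\Gb(z)\le(H/\rho)\int_0^Lk(ze^t)\,dt$, and this is trivially true for $z\ge b$ as well. By~(\ref{LPc}), $R^*\le HL/\rho=HR_0$.

Now suppose that $\eta=b/a\le L/\rho$. We apply Lemma~\ref{contagion} with the constant price $P=HR_0$ and any $x>P/a$. Here $D(x)=1$ and $\E Z=R_0$. Let $\beta=\P(Z\ge y)$. Any two values of $Z$ are within a factor $\eta$ of each other, so $(1-\beta)\E[Z;Z\ge y]\le\eta\beta\,\E[Z;Z<y]$. That is,
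$$\E[Z;\,Z\ge y]\le\frac L\rho\cdot\frac{\eta\beta}{1+(\eta-1)\beta}.$$
With $m=\rho/\eps$ we have $\int_{1-\beta}^1f=\rho^{-1}\log(1+m\beta)$. So~(\ref{core}) follows if
$$\phi(\beta)=\log(1+m\beta)-\frac{L\eta\beta}{1+(\eta-1)\beta}$$
is nonnegative on $[0,1]$. The derivative $\phi'$ has the sign of the convex function $m(1+(\eta-1)\beta)^2-L\eta(1+m\beta)$, whose value at $\beta=1$ is $\eta(\rho\eta-L)/\eps\le0$. Hence $\phi$ is first nondecreasing and then nonincreasing. As $\phi(0)=\phi(1)=0$, it is nonnegative.

Finally, $L/\rho$ increases with $\rho$ and exceeds $2$ at $\rho=0.8$.
\end{proof}

\noindent{\bf Remark.} For $a=b$ both conditions hold at every load. So with identical customers no mechanism in our class improves on that of~\cite{HW}.

\medskip
\noindent{\bf Remark.} The upper bounds rely on payments being fixed in advance. Since $f(q)=(\rho/\eps)W_1(q)$, a seller who can bill premium customers $z\rho/\eps$ per unit of their realized sojourn time makes buying dominant for all those with $C>z$. If $C>z$ always, this yields $z/\eps$, which in heavy traffic is far above $HR_0$.

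\subsection{Three examples}

\emph{Exponential costs.} If $G$ is concave on $[0,\infty)$, then $k$ is nonincreasing, and an atom of mass $1/k(z)$ at $z$ is feasible in~(\ref{LPi}). Together with $\psi_\gamma(0)\le1$, this gives $R^*=\Ri=\sup_z\Gb(z)/k(z)$, a value approached by flat prices. For exponential costs with mean one it equals $\sup_zz/(e^z-\rho)\le1$. In contrast, (\ref{obs}) is asymptotic to $L^2/2$.

\emph{Uniform costs.} Let $C$ be uniform on $[a,b]$ with $1<\eta=b/a\le2$, and let $\eps=\eta^{-n}$ for a positive integer $n$. Let $P=b\eta^j$ with probability $\eta^{-j}(1-1/\eta)/\rho$, for $0\le j<n$. Then $D(y)=(1-1/y)/\rho$, that is, $f(D(y))=y$, on $[1,1/\eps]$. After any small proportional discount everybody buys, and $\E P=H\,\E Z=HR_0$. By Theorem~\ref{exact}, this lottery over $n$ prices approaches $R^*$.

\emph{Two cost levels.} Let $C$ equal $1$ or $2$ with equal probabilities, and let $\rho=0.8$. By Theorem~\ref{exact}, $R^*=\frac53\log5>2.68$. Let $\nu$ have density $5/4$ on $[0,\log2]$ and $5/2$ on $(\log2,\log4]$. The function $z\int k(ze^t)\,\nu(dt)$ is nondecreasing, and on $(0,1]$ it equals $\max\{z,1/4\}$. It is therefore at least $\min\{z,1\}\ge z\Gb(z)$. By~(\ref{dual}), $\Ri\le\frac{15}4\log2<2.60$. Here independent prices are not optimal.

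\section{Profit maximization: The gain from correlation}

We now determine how large the gap in the last example can become.

\begin{theorem}\label{gap}
Let $\Gamma(\rho)$ be the supremum of $R^*/\Ri$ over all $G$ with $C>0$ and $r_0<\infty$. As $\rho\to1$,
$$\Gamma(\rho)=(1+o(1))\frac{\log L}{\log\log L}.$$
The lower bound is achieved by distributions on $[1-\rho,1]$ that depend on $\rho$, and by correlated take-it-or-leave-it prices.
\end{theorem}

The two directions are proved in the next two subsections. In both, $\delta\in(0,1/4]$ is fixed and $L$ is large in terms of $\delta$. We use the variable $v=-\log z$, regard $\gamma$ as a measure on the $v$-axis, and write $K(v)=k(e^{-v})$. Then
$$\psi_\gamma(t)=\int K(v-t)\,\gamma(dv).$$

\subsection{When independent prices do poorly}

For costs uniform on $[\eps,1]$ we have $K=1$ on $[0,L]$. We modify this function by inserting $J$ valleys on widely separated scales, each with a narrow peak far to its left. Mass placed in a valley contributes little to $\psi_\gamma(t)$ for small $t$, but it meets the peak at some large $t$. The peak is high enough to restrict the pointwise program~(\ref{LPi}), while its area is too small to matter in the averaged program~(\ref{LPc}).

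\begin{proof}[Proof of the lower bound in Theorem~\ref{gap}]
Put
$$\ell_j=J\,(J/\delta^3)^{j-1},\qquad\Lambda_j=J\ell_j/\delta^2=\delta\ell_{j+1},$$
where $J$ is the largest integer with $4\Lambda_J=4\delta J(J/\delta^3)^J\le L$. Then $J=(1+o(1))\log L/\log\log L$. Since $\ell_j\ge J$, for large $L$ and all $j$ we have
\begin{equation}\label{large}
\log(1+\delta\Lambda_j)\le\ell_j,\qquad e^{-\ell_j}\le\delta/J .
\end{equation}
For $1\le j\le J$, define the $j$th peak and the $j$th valley by
$$\mathcal P_j=\big(\Lambda_j,\ \Lambda_j+\log(1+\delta\Lambda_j)\big],\qquad\mathcal V_j=\big(3\Lambda_j,\ 3\Lambda_j+2\ell_j\big].$$
They lie in $(\Lambda_j,2\Lambda_j)$ and $(3\Lambda_j,4\Lambda_j)$, respectively. In particular, they are all disjoint and contained in $(0,L)$. Let
$$K(v)=\begin{cases}
e^v& v\le0,\\
e^{v-\Lambda_j}& v\in\mathcal P_j,\\
\max\{\delta/J,\ e^{v-3\Lambda_j-2\ell_j}\}& v\in\mathcal V_j,\\
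1&\mbox{elsewhere in }(0,L],\\
e^{v-L}& v>L .
\end{cases}$$
The function $\log K$ is left-continuous, has slopes $0$ and $1$, and jumps only downward. So $e^{-v}K(v)$ is left-continuous and nonincreasing, from $1$ to $\eps$. Hence $G(c)=(cK(-\log c)-\eps)/\rho$ is the CDF of a distribution on $[\eps,1]$, and it gives rise to this $K$. Note that $\int_{\mathcal P_j}K=\delta\Lambda_j$.

\emph{Independent prices.} Let $I_j=\{v-v':v\in\mathcal V_j,\ v'\in\mathcal P_j\}$. By~(\ref{large}), this is an interval of positive numbers of length at most $3\ell_j$. Let $\nu$ consist of a unit atom at $0$ and of the density $1/(\delta\Lambda_j)$ on each $I_j$.

We claim that $\int K(v-t)\,\nu(dt)\ge\Gb(e^{-v})$ for all $v$. For $v\le0$ the right side is zero. For $v>0$ outside the valleys, the atom contributes $K(v)\ge1$. For $v\in\mathcal V_j$, the set $v-I_j$ contains $\mathcal P_j$, so $I_j$ contributes at least $1$. Now~(\ref{dual}) gives
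$$\Ri\le1+\sum_{j=1}^J\frac{3\ell_j}{\delta\Lambda_j}=1+3\delta .$$

\emph{Correlated prices.} Let $\gamma$ have a unit atom at each $v_j=3\Lambda_j+\ell_j$. Then $\int_0^T\psi_\gamma=\sum_jF_j(T)$, where $F_j(T)=\int_{v_j-T}^{v_j}K$. To the left of $v_j$ we have $K\le1$ outside the peaks. The peaks there are at a distance of at least $\Lambda_j$ from $v_j$, and the integral of $K$ over them is at most $2\delta\Lambda_j$. Together with~(\ref{large}), this yields three bounds:
\begin{align*}
F_j(T)&=\delta T/J&&\mbox{for }T\le\ell_j,\\
F_j(T)&\le(1+2\delta)T&&\mbox{for all }T,\\
F_j(T)&\le1+v_j+2\delta\Lambda_j\le4\Lambda_j&&\mbox{for all }T.
\end{align*}
Fix $T$. The terms with $\ell_j\ge T$ sum to at most $\delta T$. If there are other terms, let $i$ be the largest index among them. Its term is at most $(1+2\delta)T$, and those with $j<i$ sum to at most $\sum_{j<i}4\Lambda_j\le8\delta\ell_i\le8\delta T$. Thus $\gamma/(1+11\delta)$ is feasible in~(\ref{LPc}).

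Finally, $G(e^{-v_j})\le e^{-v_j}K(v_j)\le\delta$, so $\rev(\gamma)\ge(1-\delta)J$. We conclude that
$$\frac{R^*}{\Ri}\ge\frac{(1-\delta)J}{(1+11\delta)(1+3\delta)} .$$
Let $\rho\to1$ and then $\delta\to0$.
\end{proof}

\noindent{\bf Remark.} The atoms of this $G$ are not essential. Both programs in Lemma~\ref{LP} are nondecreasing in $\Gb$ and scale linearly with $C$. Multiplying $C$ by an independent uniform variable on $[1,1+\delta]$ therefore changes each value by a factor of at most $1+\delta$. So the same asymptotic formula holds over distributions with a density, which are the ones considered in~\cite{HW}.

\subsection{From any mechanism to independent prices}

It remains to convert a bound on the averages of $\psi_\gamma$ into a pointwise bound. We do so by spreading each point of $\gamma$ over a window whose length is itself random.

\begin{proof}[Proof of the upper bound in Theorem~\ref{gap}]
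Take any $G$. Rescaling $C$ does not affect $R^*/\Ri$, so assume that $\inf\{c:G(c)\ge\delta\}=1$. Then $\Gb(e^{-v})\ge1-\delta$ for $v>0$, and $\Ri\ge r_0\ge3/4$. Moreover,
$$e^{v-L}\le K(v)\le e^v\ \mbox{ for all }v,\qquad K(v)\ge\delta e^v\ \mbox{ for }v\le0 .$$
Let $\gamma$ be feasible in~(\ref{LPc}). For $0<v\le T$ we have $\int_0^{T+1}K(v-t)\,dt\ge\int_{-1}^0K\ge\delta/2$. Hence
\begin{equation}\label{mass}
\gamma((0,T])\le2(T+1)/\delta .
\end{equation}

We first dispose of the mass outside $(1,L]$, using $\psi_\gamma(0)\le1$. For $v\le0$ we have $\Gb(e^{-v})\le r_0e^v\le r_0K(v)/\delta$, so this range contributes at most $r_0/\delta$ to $\rev(\gamma)$. The range $(0,1]$ contributes at most $4/\delta$, by~(\ref{mass}). The range $v>L$, where $K\ge1$, contributes at most $1$. Denoting by $\gamma_0$ the restriction of $\gamma$ to $(1,L]$, we get
\begin{equation}\label{split}
\rev(\gamma)\le|\gamma_0|+8\Ri/\delta .
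\end{equation}

Put $\Delta=\log(\delta\log L)>0$. For each $v\in(1,L]$, draw a length $s$ with density $1/(\Delta s)$ on $[e^{-\Delta}v,v]$, and spread the mass of $\gamma_0$ at $v$ uniformly over $(v-s,v)$. Averaging over $s$ gives a measure $\tilde\gamma$ on $v>0$ with the same total mass. So $\rev(\tilde\gamma)\ge(1-\delta)|\gamma_0|$, and
$$\psi_{\tilde\gamma}(t)=\int\gamma_0(dv)\int_{e^{-\Delta}v}^v\frac{ds}{\Delta s^2}\int_t^{t+s}K(v-u)\,du .$$

Fix $t\ge0$. For $v<t/2$ we have $K(v-u)\le e^{-t/2}$ in this integral. By~(\ref{mass}), these $v$ contribute at most $2(t/2+1)e^{-t/2}/\delta\le2/\delta$.

For the other $v$, if there are any, the length $s$ lies in $[s_0,L]$, where $s_0=e^{-\Delta}\max\{1,t/2\}$. Integrating over $v$ first and using the feasibility of $\gamma$, we bound their contribution by
$$\frac1\Delta\int_{s_0}^L\frac{ds}{s^2}\int_0^{t+s}\psi_\gamma(u)\,du\le\frac1\Delta\int_{s_0}^L\frac{t+s}{s^2}\,ds\le\frac{2e^\Delta+\Delta+\log L}\Delta .$$
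Therefore, for all $t\ge0$,
$$\psi_{\tilde\gamma}(t)\le N,\qquad\mbox{where }N=\frac{(1+2\delta)\log L}{\log(\delta\log L)}+1+\frac2\delta .$$
So $\tilde\gamma/N$ is feasible in~(\ref{LPi}), and $|\gamma_0|\le N\Ri/(1-\delta)$. By~(\ref{split}),
$$\frac{R^*}{\Ri}\le\frac N{1-\delta}+\frac8\delta .$$
This bound does not depend on $G$. Let $\rho\to1$ and then $\delta\to0$.
\end{proof}

\end{document}
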